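# Round-Optimal Online Quantum Generative Adversarial Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantum generative adversarial learning (QuGAL), a generator learns an unknown $N$-qubit state from the measurements chosen by a discriminator. The convergence theorem of Du, Hsieh and Tao gives accuracy $\varepsilon$ in the loss after $O(N/\varepsilon^2)$ training rounds. Later optimization methods give $O(N/\varepsilon)$ and $O(N\log(1/\varepsilon))$ rounds. We give an algorithm that reaches trace distance $\varepsilon$ in
$$O\!\left(\frac{N}{\log(1/\varepsilon)}+\log\log\frac1\varepsilon\right)$$
rounds. It works with any discriminator that minimizes a prescribed signed combination of losses to within a small constant times $\varepsilon$. We prove a matching lower bound, and determine the optimal number of rounds, up to a constant factor, for every smaller discriminator error as well. A classical generator needs $\Omega(\log(1/\varepsilon))$ rounds, so quantum generators have an exponential advantage in the dependence on accuracy.

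## I. Introduction

Quantum generative adversarial learning, proposed by Lloyd and Weedbrook [2], treats the reproduction of a quantum state as a zero-sum game. A generator proposes states, and a discriminator looks for a measurement that separates them from the target. At equilibrium the generated state equals the target. Since the discriminator is retrained in every round, the number of rounds is a basic measure of the cost of learning.

Du, Hsieh and Tao [1] studied this cost with online learning. Their main theorem states that the quantum multiplicative matrix weight algorithm (QMMW), run for $T$ rounds on an $N$-qubit target, satisfies
$$\left|\mathcal L(\bar\sigma_G,\bar\sigma_D)-\tfrac12\right|\le 3\sqrt{N/T}, \tag{1}$$
where $1/2$ is the equilibrium value. This leaves two questions. The first is how many rounds are really necessary. The second is how fast the generated state approaches the target, which (1) does not control.

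We answer both in a protocol where the discriminator may make adversarial errors of size $\delta$. Regret arguments use each measurement as a single linear inequality on the target. We use the fact that a nearly optimal measurement nearly *commutes* with the operator it tests, which gives a whole matrix of approximate linear equations. Multiplicative weights then serve to make this linear system well conditioned.

The main results are the following.

- We introduce the probing matrix weight algorithm (PMW). With one ancillary qubit, it learns the target to trace-norm error $\varepsilon\ge C_0\delta$, for an absolute constant $C_0$, in
$$O\!\left(1+\frac{N}{\ln(1/\delta)}+\ln\frac{\ln(1/\delta)}{\ln(\varepsilon/\delta)}\right)$$
rounds.
- This bound is optimal in all three parameters, even for randomized generators with arbitrarily many ancillary qubits. Generators restricted to diagonal states need $\Omega(\log(1/\varepsilon))$ rounds.
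- Without an ancillary qubit, the same bound holds when $\delta$ is polynomially smaller than $\varepsilon$. When $\delta=\varepsilon/C_0$, $O(N+\log\log(1/\varepsilon))$ rounds suffice.

These results concern training rounds. The generator computes with $2^N\times2^N$ matrices, and we make no claim about the circuit cost studied in Theorem 2 of [1]. Our absolute constants are large and have not been optimized.

### A. Related Works

For general quantum zero-sum games, Jain and Watrous [3] obtained $O(N/\varepsilon^2)$ iterations, and Vasconcelos et al. [4] reduced this to $O(N/\varepsilon)$ with optimistic updates. Su, Vlatakis-Gkaragkounis and Xiong [5] proved linear convergence, with dimension-dependent constants, for games with a full-rank equilibrium. For classical matrix games, Nan and Kroer [6] obtained the rate $O(\log T/T)$ for alternating multiplicative weights, and Karmarkar, O'Carroll and Sidford [7] obtained the nearly optimal query bound $\tilde O(\varepsilon^{-2/3})$. Unlike these works, we use the particular form of the QuGAL loss.

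Training against optimal or nearly optimal (Helstrom) measurements was studied numerically in [9, 10]. The strongest earlier bound we know for this task follows from the restarted mirror descent of Ding and Wang [8]. The function $\|\cdot-\rho\|_1$ has condition number one in their sense, and a Helstrom measurement supplies a subgradient of it. Their method therefore takes $O(N\log(1/\varepsilon))$ rounds. For $\varepsilon=2^{-N}$ this is $O(N^2)$, whereas PMW takes $O(\log N)$.

Several of our tools are borrowed. We use matrix multiplicative weights [11, 12] in the manner of boosting [13], and the smoothing operator of Datta and Renner [14]. One subroutine combines the weighting method for binary search with errors [15] with a pinching argument in the spirit of [16]. The ancilla-free algorithm uses quantum expanders [17] and a matrix form of Matoušek's extrapolation argument [19]. One lower bound uses the familiar quadratic accuracy of tangent approximations to convex functions [21].

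Section II defines the protocol, and Section III presents PMW. Section IV gives the lower bounds, Section V removes the ancillary qubit, and Section VI concludes. The proofs are in the supplemental materials.

## II. Quantum Generative Adversarial Learning with an Imperfect Discriminator

Let $\rho$ be an unknown state of dimension $d=2^N$. For a generated state $\sigma$ and a measurement operator $0\preceq\mathcal D\preceq\mathbb I$, the QuGAL loss with equal priors is [1, Section II]
$$\mathcal L(\sigma,\mathcal D)=\tfrac12+\tfrac12\operatorname{Tr}\big(\mathcal D(\rho-\sigma)\big).$$
The discriminator minimizes this loss and the generator maximizes it. We have
$$\max_{\mathcal D}\left|\mathcal L(\sigma,\mathcal D)-\tfrac12\right|=\tfrac14\|\rho-\sigma\|_1. \tag{2}$$

QMMW restricts $\mathcal D$ to density matrices $\sigma_D$. By (2), a trace-norm guarantee bounds the left side of (1) for every $\sigma_D$ at once. The converse fails: in the restricted game, the pair $(\mathbb I/d,\mathbb I/d)$ has loss $1/2$ and duality gap at most $2^{-N}$ for every target. We therefore use the full game and measure error in trace norm.

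The target may be padded with $N_a$ qubits in the state $|0\rangle$. We write the padded target as $\rho\oplus0$.

**Definition 1 (Training round).** The generator submits finitely many states $\sigma_i$ on $N+N_a$ qubits, and real weights $a_i$ with $\sum_i|a_i|\le1$. A *$\delta$-optimal discriminator* returns any $\mathcal D$ that minimizes $\sum_i a_i\mathcal L(\sigma_i,\cdot)$ to within $\delta/4$. The generator sees the matrix $\mathcal D$ and has no other access to $\rho$.

Weighted losses are usual in online methods. The QMMW discriminator responds to a sum of past losses, and optimistic updates use twice the latest loss minus the preceding one. A negative weight means that the labels "True" and "False" are exchanged on the corresponding training examples.

Allowing adversarial errors is what makes the round count meaningful. An exact, cooperative reply could encode the target. For instance, the logarithm of the first updated QMMW discriminator determines $\rho$.

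Put $S=\mathbb I-2\mathcal D$, $Y=\sum_i a_i\sigma_i$ and $H=(\operatorname{Tr}Y)(\rho\oplus0)-Y$. Since $H$ is traceless, a valid reply is exactly a Hermitian $S$ with $\|S\|\le1$ and
$$\operatorname{sl}(S,H):=\|H\|_1-\operatorname{Tr}(SH)\le\delta. \tag{3}$$
We call this quantity the *slack*. Every Hermitian $Y$ with $\|Y\|_1\le1$ can be submitted using two states, its normalized positive and negative parts.

One valid discriminator is the Gibbs-type rule $\mathcal D=(\mathbb I+e^{\beta H})^{-1}$ with $\beta=2^{N+N_a}/\delta$, because each eigenvalue of $H$ then contributes at most $1/\beta$ to the slack.

Throughout, we write
$$L=\ln(1/\delta),\qquad \Lambda=\ln(\varepsilon/\delta).$$

## III. Probing Matrix Weight

PMW maintains the set $\mathcal K$ of $N$-qubit states for which all replies so far satisfy (3). This set is convex, contains the target, and only shrinks. A *difference* is an operator $\Delta=\rho'-\rho''$ with $\rho',\rho''\in\mathcal K$. The *diameter* is the largest trace norm of a difference.

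To reduce the diameter, the generator fixes a *center* $\hat\rho\in\mathcal K$ and chooses traceless Hermitian *probes* $X$. For each probe it submits $Y=(\hat\rho\oplus0-X)/(1+\|X\|_1)$. By (3), every $\rho$ that remains in $\mathcal K$ satisfies
$$\operatorname{sl}\big(S,\,(\rho-\hat\rho)\oplus0+X\big)\le(1+\|X\|_1)\,\delta. \tag{4}$$

With one ancillary qubit and $B\succeq0$, we use *coherent probes* and *threshold probes*, given respectively by
$$X=\begin{pmatrix}0&B\\B&0\end{pmatrix}\qquad\text{and}\qquad X=\mp\begin{pmatrix}B&0\\0&-B\end{pmatrix}.$$
A coherent probe yields a known matrix $G$ such that $G\Delta$ is small for every difference. The generator drives the average of these matrices toward the identity by taking $B$ proportional to the Gibbs state
$$\tau_t=\frac{\exp\big(\ln\tau_1+\eta\sum_{s<t}R_s\big)}{\operatorname{Tr}\exp\big(\ln\tau_1+\eta\sum_{s<t}R_s\big)}, \tag{5}$$
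where $R_s$ records how far reply $s$ fell short. Threshold probes locate the remaining uncertainty, which supplies a good initial state $\tau_1$.

**Definition 2 (Envelope).** An operator $M\succeq0$ with $\operatorname{Tr}M\le m$ is an *$(m,\gamma)$-envelope* if $\operatorname{Tr}(\Delta-M)_+\le\gamma$ for every difference $\Delta$. It is a *weak* $(m,\gamma)$-envelope if $\operatorname{Tr}(\Delta-M)_+\le\gamma+\|\Delta\|_1/32$ for every difference.

PMW has four steps.

1. Coherent probes reduce the diameter to $\sqrt\delta$.
2. Threshold probes produce a $(1,12\delta)$-envelope.
3. The two kinds of probe alternate. Each cycle takes $O(1)$ rounds, replaces $m/\gamma$ by $O((m/\gamma)^{7/8})$, and multiplies $\gamma$ by $10$.
4. If $\varepsilon$ is so close to $\delta$ that this growth of $\gamma$ matters, a last run of coherent probes starts from an envelope with $\gamma=O(\delta)$. For large $N$ the envelope of Step 2 suffices. Otherwise an error-tolerant binary search builds a smaller one.

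The output $\sigma_G$ is any state in $\mathcal K$.

**Theorem 1.** There is an absolute constant $C_0$ with the following property. Let $N\ge1$ and $0<C_0\delta\le\varepsilon\le1/2$. For every $N$-qubit state $\rho$ and every $\delta$-optimal discriminator, PMW outputs a state with $\|\sigma_G-\rho\|_1\le\varepsilon$ after
$$O\!\left(1+\frac NL+\ln\frac L\Lambda\right)$$
rounds. It is deterministic, uses one ancillary qubit, and submits at most two states per round.

The proof, including all parameters of the algorithm, is in SM(A). Taking $\delta=\varepsilon/C_0$ and using (2) gives a direct comparison with (1).

**Corollary 2.** For $\varepsilon\le1/4$ and discriminator error $\varepsilon/C_0$, PMW takes $O(N/\ln(1/\varepsilon)+\ln\ln(1/\varepsilon))$ rounds. In particular, there are absolute constants $c,C>0$ such that, for $T\ge C\ln(2N)$ and discriminator error $\exp(-e^{cT})/C_0$, it achieves within $T$ rounds
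$$\max_{\mathcal D}\left|\mathcal L(\sigma_G,\mathcal D)-\tfrac12\right|\le\exp(-e^{cT}).$$

## IV. Optimality and Quantum Advantage

No generator can improve on Theorem 1 by more than a constant factor.

**Theorem 3.** Let $N\ge1$ and $0<64\delta\le\varepsilon\le1/2$. Consider a randomized generator, with any number of ancillary qubits, that uses $T$ rounds. Suppose that it achieves $\|\sigma_G-\rho\|_1\le\varepsilon$ with probability at least $2/3$ for every diagonal target and every $\delta$-optimal discriminator. Then
$$T=\Omega\!\left(1+\frac NL+\ln\frac L\Lambda\right).$$

Call a generator *classical* if every state it submits is diagonal in the computational basis.

**Proposition 4.** A classical generator with the same guarantee needs $T\ge\log_3\frac{2}{3\varepsilon}$ rounds, even if $N=1$ and $\delta=0$.

Coherence therefore helps even when the target is a probability distribution. For $\varepsilon=2^{-N}$, a classical generator needs $\Omega(N)$ rounds. A quantum generator needs $\Theta(\log N)$ rounds when $\delta=\varepsilon/C_0$, and $O(1)$ rounds when $\delta=\varepsilon^2/C_0$. Both lower bounds are proved in SM(B).

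## V. Training without an Ancillary Qubit

The ancillary qubit provides a subspace on which the target is known to vanish. Without it, the generator can instead force the average replies to approximate a fixed family of operators built from a quantum expander.

**Theorem 5.** Under the assumptions of Theorem 1, with $C_0$ sufficiently large, a deterministic generator with $N_a=0$ achieves $\|\sigma_G-\rho\|_1\le\varepsilon$ in
$$O\!\left(1+\frac N\Lambda+\ln\frac L\Lambda\right)$$
rounds.

The proof is in SM(C). If $\delta\le\varepsilon^{1+c}$ for a fixed $c>0$, then $\Lambda=\Theta(L)$, and this bound matches Theorem 3.

## VI. Conclusion

We have determined the round complexity of QuGAL with a $\delta$-optimal discriminator, up to a constant factor, for all accuracies $C_0\delta\le\varepsilon\le1/2$. When the discriminator error is of the same order as the desired accuracy, it is $\Theta(N/\log(1/\varepsilon)+\log\log(1/\varepsilon))$.

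Two questions remain open. The first is whether the ancillary qubit is needed for the optimal bound when $\delta=\Theta(\varepsilon)$. The second is whether the same bound can be attained with nonnegative weights only. Our lower bounds cover that case, but our algorithms use both signs.

## Supplemental Materials

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Frobenius norms. For Hermitian $Z$, the operators $Z_\pm\succeq0$ are its positive and negative parts. We put $\operatorname{Re}G=(G+G^\dagger)/2$, and a bar denotes an average over the steps of a subroutine. Three elementary facts are used repeatedly.

**(F1)** For Hermitian $Z$, Cauchy–Schwarz gives $\|FZ\|_1^2\le\|Z\|_1\operatorname{Tr}(F^\dagger F|Z|)$. Consequently, for a projector $\Pi$,
$$\|Z-\Pi Z\Pi\|_1\le2\sqrt{\|Z\|_1\operatorname{Tr}\big((\mathbb I-\Pi)|Z|\big)}.$$

**(F2)** If $\|G\|\le1$, then both $(\mathbb I-G)^\dagger(\mathbb I-G)$ and $(\mathbb I-G)(\mathbb I-G)^\dagger$ are $\preceq2(\mathbb I-\operatorname{Re}G)$.

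**(F3)** If $Z\preceq E$ and $E\succeq0$, then $\operatorname{Tr}Z_+\le\operatorname{Tr}E$.

### SM(A) Proof of Theorem 1

Each subroutine chooses its center at the start and keeps it fixed. Diameter bounds and envelopes valid at the start therefore apply to $\pm(\rho-\hat\rho)$ for every surviving $\rho$. They also remain valid for differences as $\mathcal K$ shrinks. By enlarging $C_0$, we may assume that $\delta$ is below any required absolute constant.

Differences are traceless. A weak $(m,\gamma)$-envelope with $\gamma\le m$ thus gives $\|\Delta\|_1=2\operatorname{Tr}\Delta_+\le4m+\|\Delta\|_1/16$, so
$$\text{the diameter is at most }\min\{2,5m\}. \tag{6}$$

**Proof of Theorem 1.** We use four claims, which are proved below. In each of them, "given" and "produce" refer to envelopes known to the generator.

**Claim 6 (Contraction).** There are absolute constants $C_1,C_2\ge1$ such that the following hold, given a weak $(m,\gamma)$-envelope with $\delta\le\gamma\le m$.

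(a) If the diameter is at most $r\in[\delta,2]$, then $O\big(1+\frac{\ln(2m/\delta)}{\ln(2r/\delta)}\big)$ rounds make it at most $C_1(r^{3/4}\delta^{1/4}+\gamma)$.

(b) If $\varepsilon'\ge C_2\gamma$, then $O\big(\frac{\ln(2m/\delta)}{\ln(\varepsilon'/\delta)}\big)$ rounds make the diameter at most $\varepsilon'$.

**Claim 7 (First envelope).** If the diameter is at most $\sqrt\delta$, then $O(1+N/L)$ rounds produce a $(1,12\delta)$-envelope.

**Claim 8 (Shrinking).** Suppose that the diameter is at most $r\in[\delta,1]$. Given an $(m,\gamma)$-envelope with $0<m\le1$ and $\gamma\ge\delta$, two rounds produce a $(10\sqrt{mr},10\gamma)$-envelope.

**Claim 9 (Search).** Fix $p\ge1$. There is $c_1>0$ such that the following holds for sufficiently small $\delta$. If $N\le c_1L^2$ and the diameter is at most $L^p\delta$, then $O(N/L+\ln L)$ rounds produce a weak $(m,10\delta)$-envelope with $m\ge10\delta$ and $\ln(m/\delta)=O(N/L+\ln L)$.

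*Steps 1 and 2.* The identity is a $(d,\delta)$-envelope. Claim 6(b) reduces the diameter to $\sqrt\delta$, and Claim 7 then gives a $(1,12\delta)$-envelope. Together these take $O(1+N/L)$ rounds.

*Step 3.* Let $\Lambda'=\Lambda$ if $\Lambda\ge\sqrt L$, and $\Lambda'=1$ otherwise. Put $J=\lceil\log_{8/7}(2L/\Lambda')\rceil$. In both cases $J=O(1+\ln(L/\Lambda))$ and $J=O(\ln L)$. Define
$$\gamma_j=12\cdot10^j\delta,\qquad u_0=1/\delta,\qquad u_{j+1}=\sqrt{5C_1}\,u_j^{7/8},\qquad m_j=\min\{1,u_j\gamma_j\}.$$
For $j\le J$ we have $\gamma_j\le L^{O(1)}\delta\le1$ and $u_j\ge1$, so $\gamma_j\le m_j$.

Suppose that we hold an $(m_j,\gamma_j)$-envelope, as we do for $j=0$. Apply Claim 6(a) with the bound $r=\min\{2,5m_j\}$ from (6). Since $r\ge m_j$, this takes $O(1)$ rounds. The diameter was already at most $1$, so it is now at most $\min\{1,5C_1u_j^{3/4}\gamma_j\}$.

Claim 8 then gives a $(u_{j+1}\gamma_{j+1},\gamma_{j+1})$-envelope. If $u_{j+1}\gamma_{j+1}>1$, we keep the old envelope instead. Either way we hold an $(m_{j+1},\gamma_{j+1})$-envelope.

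The recursion gives $\ln u_J\le(7/8)^JL+4\ln(5C_1)\le\Lambda'/2+O(1)$. After $O(J)$ rounds, the diameter is therefore at most
$$5u_J\gamma_J\le L^{p-1}e^{\Lambda'/2}\delta$$
for an absolute constant $p$. If $\Lambda\ge\sqrt L$, then $L^{p-1}\le e^{\Lambda/2}$ for small $\delta$. The diameter is then at most $\varepsilon$, and the algorithm stops.

*Step 4.* Now let $\Lambda<\sqrt L$. The diameter is at most $L^p\delta$, and the theorem allows $O(N/L+\ln L)$ further rounds. Take $C_0\ge12C_2$.

If $N>c_1L^2$, apply Claim 6(b) with $\varepsilon'=\varepsilon$ to the envelope from Step 2. This takes $O(L)=O(N/L)$ rounds.

If $N\le c_1L^2$, apply Claim 9, and then Claim 6(b) with $\varepsilon'=\varepsilon$ to the new envelope. Each takes $O(N/L+\ln L)$ rounds.

In every case the final diameter is at most $\varepsilon$, and both $\sigma_G$ and the target lie in $\mathcal K$. ∎

The proofs of the claims rest on three lemmas. The first is the usual matrix weight estimate with a large step size.

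**Lemma 10.** Let $0<\theta<1$, $\kappa\ge16/\theta^2$ and $\lambda\ge1$. Run (5) from a full-rank state $\tau_1$ for $n$ steps, where
$$\eta=\ln(1+\sqrt\kappa),\qquad n=\left\lceil\frac{4\ln(\lambda/\theta)}{\theta\ln\kappa}\right\rceil.$$
Suppose that $0\preceq R_t\preceq\mathbb I$ and $\operatorname{Tr}(\tau_tR_t)\le2/\kappa$ for all $t\le n$. Then $\operatorname{Tr}(\bar R\omega)\le\theta$ whenever $0\preceq\omega\preceq\lambda\tau_1$ and $\operatorname{Tr}\omega\le1$. In particular, if $\lambda\tau_1\succeq\mathbb I$, then $\bar R\preceq\theta\mathbb I$.

*Proof.* Let $\Theta_t$ be the denominator in (5), so $\Theta_1=1$. The Golden–Thompson inequality and $e^{\eta R_t}\preceq\mathbb I+\sqrt\kappa R_t$ give $\Theta_{t+1}\le(1+2/\sqrt\kappa)\Theta_t$.

If $\operatorname{Tr}\omega\le\theta$, there is nothing to prove. Otherwise the state $\omega'=\omega/\operatorname{Tr}\omega$ satisfies $\omega'\preceq(\lambda/\theta)\tau_1$, so its relative entropy to $\tau_1$ is at most $\ln(\lambda/\theta)$. The Gibbs variational principle gives
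$$\eta n\operatorname{Tr}(\bar R\omega')\le\ln(\lambda/\theta)+\ln\Theta_{n+1}\le\ln(\lambda/\theta)+2n/\sqrt\kappa.$$
Since $\eta\ge\max\{1,\frac12\ln\kappa\}$, each term on the right is at most $\eta n\theta/2$. Finally, $\omega\preceq\omega'$. ∎

**Lemma 11.** (a) If $S,H$ are Hermitian and $\|S\|\le1$, then
$$\big\|SH-|H|\big\|_1\le\sqrt{2\|H\|_1\operatorname{sl}(S,H)}.$$

(b) Suppose that the diameter is at most $r\in[\delta,2]$, and put $\kappa=(r/\delta)^{1/4}$. For a probe with $\|X\|_1=2\kappa r$, the slack in (4) is at most $5\kappa\delta=5r/\kappa^3$. Moreover, every surviving difference satisfies
$$\|[S,\Delta\oplus0]\|_1\le22r/\kappa.$$

*Proof.* (a) Write $H=U|H|$ with $U$ unitary. Then $|H|-SH=(\mathbb I-SU)|H|$. By (F2),
$$\operatorname{Tr}\big((\mathbb I-SU)^\dagger(\mathbb I-SU)|H|\big)\le2\operatorname{sl}(S,H).$$
Now apply (F1).

(b) The slack bound follows from $1+2\kappa r\le5\kappa$. For a surviving $\rho$, the operator $H=(\rho-\hat\rho)\oplus0+X$ has $\|H\|_1\le3\kappa r$. Part (a) and its adjoint give
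$$\|[S,H]\|_1\le2\sqrt{30\kappa^2\delta r}\le11r/\kappa.$$
Subtract the commutators for two surviving states. ∎

**Lemma 12.** Suppose that the diameter is at most $r$, where $r\ge\delta$. Let $B\succeq0$ with $\operatorname{Tr}B\le1$, and fix a sign. One round yields an operator $0\preceq D\preceq\mathbb I$ with $\operatorname{Tr}(DB)\le2r$ and the following property. For every surviving $\rho$, the operator $A=\pm(\rho-\hat\rho)$ satisfies
$$A\preceq B+2DAD+E\quad\text{for some }E\succeq0\text{ with }\operatorname{Tr}E\le3\delta. \tag{7}$$

*Proof.* Use the threshold probe, and put $Z=A-B$. By (4), $\pm S$ has slack at most $3\delta$ for $Z\oplus B$. This slack is the sum of the nonnegative slacks of the two diagonal blocks. Let $S_{00}$ be the upper left block of $S$, and put $D=(\mathbb I\pm S_{00})/2$ and $D'=\mathbb I-D$. Then
$$2\operatorname{Tr}(D'Z_+)+2\operatorname{Tr}(DZ_-)=\operatorname{sl}(\pm S_{00},Z)\le3\delta.$$
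Since $A$ is traceless, $\operatorname{Tr}(DB)=\operatorname{Tr}(DA)-\operatorname{Tr}(DZ)\le r/2+3\delta/2\le2r$. Next,
$$A\preceq B+Z_+\preceq B+2DZ_+D+2D'Z_+D',\qquad Z_+\preceq A+Z_-.$$
Hence (7) holds with $E=2DZ_-D+2D'Z_+D'$, whose trace is at most $3\delta$. ∎

**Proof of Claim 6.** (a) Set $\theta=1/576$, $C_1=16/\theta^2$ and $\kappa=(r/\delta)^{1/4}$, so that $r/\kappa=r^{3/4}\delta^{1/4}$. If $\kappa<C_1$, the conclusion already holds. Assume $\kappa\ge C_1$.

By adding a multiple of the identity, we may assume that the envelope satisfies $M\succ0$ and $\operatorname{Tr}M=2m$. Run Lemma 10 with $\tau_1=M/(2m)$ and $\lambda=2m/\delta$, which takes the stated number of rounds. In round $t$, use the coherent probe with $B=\kappa r\tau_t$. Let $G_t$ be the lower left block of the reply $S_t$, and put $R_t=(\mathbb I-\operatorname{Re}G_t)/2$.

We check the hypothesis of Lemma 10. For $H=(\rho-\hat\rho)\oplus0+X$, pairing with $\left(\begin{smallmatrix}0&\mathbb I\\\mathbb I&0\end{smallmatrix}\right)$ gives $\|H\|_1\ge2\operatorname{Tr}B$. Also $\operatorname{Tr}(S_tH)\le r+2\operatorname{Tr}(B\operatorname{Re}G_t)$. The slack is at most $5r$, so $4\operatorname{Tr}(BR_t)\le6r$. Hence $\operatorname{Tr}(\tau_tR_t)\le2/\kappa$.

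The lower left block of $[S_t,\Delta\oplus0]$ is $G_t\Delta$. By Lemma 11(b), every difference that survives the run satisfies
$$\|\bar G\Delta\|_1\le22r/\kappa. \tag{8}$$

Next we find an operator $V$ with
$$\|V\|\le1,\qquad\operatorname{Tr}\big(M(\mathbb I-\operatorname{Re}V)\big)\le\delta,\qquad V^\dagger\bar RV\preceq\theta\mathbb I. \tag{9}$$
The first two conditions define a compact convex set $\mathcal V$. Given a state $\omega$, put $Q=M+\delta\omega$ and $V=M^{1/2}Q^{-1/2}$, following [14]. Then $V^\dagger V\preceq\mathbb I$. Since $Q^{1/2}\succeq M^{1/2}$,
$$\operatorname{Tr}\big(M(\mathbb I-\operatorname{Re}V)\big)\le\operatorname{Tr}\big(Q(\mathbb I-\operatorname{Re}V)\big)=\operatorname{Tr}Q-\operatorname{Tr}(M^{1/2}Q^{1/2})\le\delta.$$
So $V\in\mathcal V$. Moreover, $V\omega V^\dagger\preceq VQV^\dagger/\delta=\lambda\tau_1$, and $V\omega V^\dagger$ has trace at most $1$. Lemma 10 gives $\operatorname{Tr}(\bar RV\omega V^\dagger)\le\theta$.

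This last expression is continuous, convex in $V$ and linear in $\omega$. By the minimax theorem [20], a single $V\in\mathcal V$ satisfies the bound for all states $\omega$. This proves (9).

By (F2) and (9), $\|V^\dagger(\mathbb I-\bar G)\|\le2\sqrt\theta=1/12$. Together with (8), this gives
$$\|V^\dagger\Delta\|_1\le22r/\kappa+\|\Delta\|_1/12. \tag{10}$$
Put $F=\mathbb I-V^\dagger$. Then $\|F\|\le2$, and $\operatorname{Tr}(FMF^\dagger)\le2\delta$ by (F2) and (9). For both signs,
$$\pm F\Delta F^\dagger\preceq FMF^\dagger+F(\pm\Delta-M)_+F^\dagger.$$
Apply (F3) and the weak envelope property to each sign and add the results:
$$\|F\Delta F^\dagger\|_1\le4\delta+8\gamma+\|\Delta\|_1/4. \tag{11}$$
Finally, $\Delta=F\Delta F^\dagger+V^\dagger\Delta+F\Delta V$. By (10) and (11),
$$\|\Delta\|_1\le\|F\Delta F^\dagger\|_1+3\|V^\dagger\Delta\|_1\le12\gamma+66r/\kappa+\|\Delta\|_1/2.$$
Thus $\|\Delta\|_1\le132r/\kappa+24\gamma$, which proves (a).

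(b) Take $C_2=(2C_1)^8$ and start from $r=\min\{2,5m\}$. While $r>\varepsilon'$, we have $(r/\delta)^{1/8}\ge2C_1$. Part (a) therefore lets us replace $r$ by $\max\{\varepsilon',r^{7/8}\delta^{1/8}\}$.

Since $r\le5m$, such a call costs $O(\ln(2m/\delta)/\ln(r/\delta))$ rounds. From one call to the next, $\ln(r/\delta)$ is multiplied by $7/8$, and it exceeds $\ln(\varepsilon'/\delta)$ at the last call. Summing the geometric series proves (b). ∎

**Proof of Claim 7.** Put $r=\sqrt\delta$. For each sign, run Lemma 10 with $\tau_1=\mathbb I/d$, $\lambda=d$, $\theta=1/4$ and $\kappa=1/(4r)$. In round $t$, apply Lemma 12 to $B_t=\tau_t/4$, and take $R_t=D_t$. Then $\operatorname{Tr}(\tau_tD_t)\le8r=2/\kappa$. After $n=O(1+N/L)$ rounds, $\bar D\preceq\mathbb I/4$.

The positive map $\Phi(Z)=\frac2n\sum_tD_tZD_t$ therefore satisfies $\operatorname{Tr}\Phi(Z)\le\frac12\operatorname{Tr}Z$ for $Z\succeq0$. Averaging (7) gives $A\preceq\bar B+\bar E+\Phi(A)$. Iterating, and using $\Phi^k(A)\to0$, we obtain
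$$A\preceq\sum_{k\ge0}\Phi^k(\bar B)+\sum_{k\ge0}\Phi^k(\bar E).$$
The first sum is known to the generator and has trace at most $1/2$. The second has trace at most $6\delta$.

Write a difference as $\Delta=(\rho'-\hat\rho)+(\hat\rho-\rho'')$, and add the bounds for the two signs. By (F3), the two known operators add up to a $(1,12\delta)$-envelope. ∎

**Proof of Claim 8.** For each sign, apply Lemma 12 to $B=\sqrt{r/m}\,M$, whose trace is at most $\sqrt{mr}\le1$. The envelope gives $A\preceq M+E_0$ with $E_0\succeq0$ and $\operatorname{Tr}E_0\le\gamma$. Substituting this into the right side of (7),
$$A\preceq(B+2DMD)+(2DE_0D+E).$$
Here $\operatorname{Tr}(DMD)\le\sqrt{m/r}\operatorname{Tr}(DB)\le2\sqrt{mr}$. The first bracket is thus a known operator of trace at most $5\sqrt{mr}$, and the second has trace at most $5\gamma$. Add the bounds for the two signs as in Claim 7. ∎

**Proof of Claim 9.** *Parameters.* Put $r=L^p\delta$ and $q=2^{-12}/3$, and define
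$$K=N+\lceil\log_2(1/\delta)\rceil,\qquad h=\left\lfloor\tfrac12\log_2(1/\delta)\right\rfloor,\qquad n=\left\lceil\frac K{qh}+\frac{\ln K}{q^2}\right\rceil,$$
$$\vartheta=2^{-n}\delta/r,\qquad\nu=4r/\vartheta,\qquad\mu=(n+1)\nu,\qquad b_k=2^k\delta/d\quad(0\le k\le K).$$
Since $\ln K\le\ln L+K/L$, both $n$ and $\ln(\mu/\delta)$ are $O(N/L+\ln L)$. For small $c_1$ and $\delta$, it follows that $\mu\le\sqrt\delta$. In particular $4\delta\le\nu<1\le b_K$.

*Procedure.* The generator maintains a decomposition of $\mathbb I$ into mutually orthogonal nonzero projectors, called blocks. Each block carries a *floor* $f\in\{0,\dots,K-1\}$ and positive weights $w_1,\dots,w_K$. Its *live weight* is $W=\sum_{k>f}w_k$. Initially there is one block, with $f=0$ and all weights equal to $1$. Step $t=1,\dots,n$ uses two rounds, as follows.

1. For each block, let $k^*$ be the least index with $w_{f+1}+\dots+w_{k^*}\ge qW$. The *test level* of the block is $\ell=\min\{k^*,f+h\}$.
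2. Apply Lemma 12, with both signs, to $B_t=\sum_Pb_{\ell(P)}P$. Call the results $D_t^\pm$, and put $R=D_t^++D_t^-$.
3. Split each block as $P=P_0+P_1$. The *flagged* part $P_1$ is the spectral projector of $PRP$ for eigenvalues above $\vartheta$. Both parts inherit the floor and weights of $P$, and zero parts are discarded.
4. On $P_1$, raise the floor to $\ell$. On $P_0$, multiply $w_k$ by $1-q$ for every $k\ge\ell$.

*The procedure is well defined.* Let $M=\sum_Pb_{f(P)}P$. We show by induction that $\operatorname{Tr}M\le t\nu$ before step $t$. Initially $\operatorname{Tr}M=\delta$. If the bound holds before step $t$, then $\operatorname{Tr}B_t\le2^h\mu\le1$, so Lemma 12 applies. It gives
$$\sum_Pb_{\ell(P)}\operatorname{Tr}P_1\le\operatorname{Tr}(RB_t)/\vartheta\le\nu.$$
Hence $\operatorname{Tr}M$ increases by at most $\nu$. Since $\nu<b_K$, no nonzero part is flagged at level $K$, so all floors stay below $K$.

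From now on $M$ denotes the final operator, which has $\operatorname{Tr}M\le\mu$. We will show that $4M$ is the required weak envelope.

*Most steps are good for each block.* Fix a final block with final floor $f$, and follow its ancestors. Call step $t$ *good* for this block if its ancestor was tested at a level $\ell\le f+1$ and the block lies in the unflagged part. If there are $g$ good steps, then the final weight $w_{f+1}$ equals $(1-q)^g$.

The live weight starts at $K$ and never increases. There are three kinds of step.

- In an unflagged step, the indices $k\ge\ell$ include those with $k\ge k^*$, which carry at least a fraction $1-q$ of $W$. So $W$ is multiplied by at most $1-q(1-q)$.
- In a flagged step with $\ell=k^*$, $W$ is multiplied by at most $1-q$.
- Any other flagged step raises the floor by $h$. There are at most $K/h$ of these.

Therefore $(1-q)^g\le K\exp\big(-q(1-q)(n-K/h)\big)$. Using $-\ln(1-q)\le q/(1-q)$, we get
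$$g\ge(1-q)^2(n-K/h)-\frac{\ln K}q\ge(1-3q)n.$$
Let $\Pi_t$ be the sum of the final blocks for which step $t$ is good. The final decomposition refines all earlier ones, so
$$\frac1n\sum_t(\mathbb I-\Pi_t)\preceq3q\,\mathbb I,\qquad\Pi_tB_t\Pi_t\preceq2M. \tag{12}$$

*The envelope property.* Let $U$ be the sum of the unflagged parts at step $t$, so that $\Pi_t\preceq U$. There are at most $2^n$ such parts, and $(D_t^\pm)^2\preceq R$. Thus
$$\|D_t^\pm\Pi_t\|^2\le\|URU\|=\|R^{1/2}UR^{1/2}\|\le\sum_P\|P_0RP_0\|\le2^n\vartheta=\delta/r.$$
Compress (7) by $\Pi_t$. Its middle term becomes at most $2\Pi_tD_t^\pm|A|D_t^\pm\Pi_t$, which has trace at most $2\delta$. Now add the bounds for the two signs and use (12). For every surviving difference and every $t$,
$$\Pi_t\Delta\Pi_t\preceq4M+E_t\quad\text{for some }E_t\succeq0\text{ with }\operatorname{Tr}E_t\le10\delta.$$
By (12), some $t$ satisfies $\operatorname{Tr}((\mathbb I-\Pi_t)|\Delta|)\le3q\|\Delta\|_1$. For this $t$, (F1) gives
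$$\|\Delta-\Pi_t\Delta\Pi_t\|_1\le2\sqrt{3q}\,\|\Delta\|_1=\|\Delta\|_1/32.$$
By (F3), $\operatorname{Tr}(\Delta-4M)_+\le10\delta+\|\Delta\|_1/32$. So $4M$ is a weak $(4\mu,10\delta)$-envelope. ∎

### SM(B) Proofs of Theorem 3 and Proposition 4

We draw the target at random and bound the average success probability. By fixing the generator's random bits, we may assume that it is deterministic. Our discriminators also reveal extra information, which can only help the generator.

**Proof of Theorem 3.** *The term $N/L$.* Let $\rho=|z\rangle\langle z|$, with $z$ uniform in $\{0,1\}^N$. For a bit string $v$, let $P_v$ project onto the padded basis states whose labels begin with $v$.

The discriminator maintains a revealed prefix $v$ of $z$, initially empty. On a query $Y$, it reveals further bits until $\operatorname{Tr}(P_v|Y|)\le\delta^2/16$ or $|v|=N$. If $|v|=N$, it answers exactly. Otherwise it puts $Y'=(\mathbb I-P_v)Y(\mathbb I-P_v)$ and returns
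$$S=\operatorname{sgn}(\operatorname{Tr}Y)\,P_v-\operatorname{sgn}(Y'),\qquad\text{with }\operatorname{sgn}0=0.$$
This reply has slack zero for $(\operatorname{Tr}Y)(\rho\oplus0)-Y'$. By (F1), $\|Y-Y'\|_1\le\delta/2$, so its true slack is at most $\delta$. It depends only on $Y$ and $v$. Given the history, $z$ is therefore uniform among the extensions of $v$.

The $2^j$ extensions of $v$ by $j$ bits have orthogonal projectors, so at most $16/\delta^2$ of them violate the trace condition. More than $j$ bits are thus revealed in a round with probability at most $\min\{1,16\delta^{-2}2^{-j}\}$. Summing over $j\ge0$, the expected number of bits revealed per round is at most $b=\log_2(16/\delta^2)+3$.

By Markov's inequality, all $N$ bits are revealed within $T$ rounds with probability at most $Tb/N$. Otherwise the generator succeeds with conditional probability at most $1/2$, since distinct basis states are at trace-norm distance $2$. Hence $2/3\le1/2+Tb/(2N)$, which gives $T\ge N/(3b)=\Omega(N/L)$. In particular $T\ge1$.

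*The term $\ln(L/\Lambda)$.* Fix two basis vectors $e_0,e_1$, and let
$$\rho_x=x|e_0\rangle\langle e_0|+(1-x)|e_1\rangle\langle e_1|,$$
with $x$ uniform in $[0,1)$. Since $\|\rho_x-\rho_y\|_1=2|x-y|$, a fixed output succeeds on a set of $x$ of length at most $\varepsilon$.

Define $u_0=1/\delta$, $k_t=\lceil u_t^{2/3}\rceil$ and $u_{t+1}=u_t/k_t$. If $u_t\ge2^{12}$, then $u_t^{1/4}\le u_{t+1}\le u_t/8$. Suppose for contradiction that $T\le\log_4(L/(2\Lambda))$. By induction,
$$u_t\ge e^{L/4^t}\ge(\varepsilon/\delta)^2\ge2^{12}\qquad(0\le t\le T).$$

After $t$ rounds, the discriminator will have revealed an interval of length $\delta u_t$ on which $x$ is conditionally uniform. For the next query, let $H(x)$ be the operator in (3). It is affine in $x$, and its derivative $\dot H$ has trace norm at most $2$.

Divide the interval into $k_t$ equal pieces, with endpoints $x_0<\dots<x_{k_t}$. Put $S_j=\operatorname{sgn}H(x_j)$ and $g_j=\operatorname{Tr}(S_j\dot H)$. Each $g_j$ is a subgradient at $x_j$ of the convex function $\|H(x)\|_1$. So the $g_j$ are nondecreasing and lie in $[-2,2]$. For $x\in[x_j,x_{j+1})$, convexity gives
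$$\operatorname{sl}(S_j,H(x))=\|H(x)\|_1-\|H(x_j)\|_1-g_j(x-x_j)\le(g_{j+1}-g_j)\,\delta u_t/k_t.$$

Call the piece *bad* if the right side exceeds $\delta$. There are at most $4u_t/k_t$ bad pieces, so $x$ lies in one with conditional probability at most $4u_t/k_t^2\le4u_t^{-1/3}$. In that event the discriminator answers exactly from then on, and we count the run as a success. Otherwise it reveals the piece containing $x$ and returns $S_j$.

The total probability of a bad piece is at most $\sum_{t<T}4u_t^{-1/3}\le4u_T^{-1/3}\le1/4$. Without one, the conditional success probability is at most $\varepsilon/(\delta u_T)\le\delta/\varepsilon\le1/64$. The sum is less than $2/3$, a contradiction.

Thus $T>\log_4(L/(2\Lambda))$. Together with $T\ge1$ and $T=\Omega(N/L)$, this proves the theorem. ∎

**Proof of Proposition 4.** Use the same targets $\rho_x$. For a diagonal query, let the discriminator return the diagonal matrix of signs of $H(x)$, with sign $+1$ at zero. This reply has slack zero.

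Only two entries depend on $x$, and each changes sign at most once. A given query therefore has at most three possible replies, and the generator has at most $3^T$ possible outputs. Each output succeeds on a set of $x$ of length at most $\varepsilon$, so $3^T\varepsilon\ge2/3$. ∎

### SM(C) Proof of Theorem 5

We use two published results.

*Quantum expanders.* There are absolute constants $k$ and $g\in(0,1)$ with the following property. For every $N$ there is a list $\mathcal U$ of at most $k$ unitaries on $N$ qubits such that
$$\Big\|\frac1{|\mathcal U|}\sum_{U\in\mathcal U}UZU^\dagger\Big\|_2\le(1-g)\|Z\|_2\quad\text{for all traceless }Z.$$
For large $N$ this follows from [17]. For the finitely many remaining $N$, take all Pauli operators.

*The Powers–Størmer inequality* [18]. If $P,Q\succeq0$, then $\|P^{1/2}-Q^{1/2}\|_2^2\le\|P-Q\|_1$.

**Lemma 13.** Let $c_*=g^4/64$. Every traceless Hermitian $\Delta$ satisfies $\max_{U\in\mathcal U}\|[U,\Delta]\|_1\ge c_*\|\Delta\|_1$.

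*Proof.* Normalize $\|\Delta\|_1=1$, and call the maximum $\alpha$. We may assume $\alpha\le1$. Fix $U\in\mathcal U$, and put $\Delta'=U\Delta U^\dagger$ and $S=\operatorname{sgn}\Delta$. Then $\|\Delta-\Delta'\|_1\le\alpha$ and $\operatorname{sl}(S,\Delta')\le\alpha$. Lemma 11(a) gives
$$\big\||\Delta|-|\Delta'|\big\|_1\le\|S(\Delta-\Delta')\|_1+\big\|S\Delta'-|\Delta'|\big\|_1\le\alpha+\sqrt{2\alpha}.$$
Hence $\|\Delta_\pm-\Delta'_\pm\|_1\le2\sqrt\alpha$.

Both $\Delta_+$ and $\Delta_-$ have trace $1/2$, and one of them has rank at most $d/2$. Let $Z$ be its square root, and let $Z_0$ be the traceless part of $Z$. By Cauchy–Schwarz, $\|Z_0\|_2^2=1/2-(\operatorname{Tr}Z)^2/d\ge1/4$. The two cited results now give
$$g^2/4\le g^2\|Z_0\|_2^2\le\max_{U\in\mathcal U}\|Z-UZU^\dagger\|_2^2\le2\sqrt\alpha.$$
So $\alpha\ge g^4/64$. ∎

**Proof of Theorem 5.** Suppose that the diameter is at most $r$, where $\varepsilon<r\le2$. Put $\kappa=(r/\delta)^{1/4}$ and $\theta=(c_*/40)^2$. For large $C_0$ we have $\kappa\ge16/\theta^2$.

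We first show that, for any Hermitian unitary $W$, a run of $O(1+N/\ln\kappa)$ rounds ensures
$$\|[W,\Delta]\|_1\le22r/\kappa+8\sqrt\theta\,\|\Delta\|_1 \tag{13}$$
for every surviving difference. We may assume $W\ne\pm\mathbb I$. Let $P_\pm$ be its eigenprojectors.

Run Lemma 10 on both eigenspaces simultaneously, from their maximally mixed states and with $\lambda=d$. Call the iterates $\tau_t^\pm$. Use the traceless probe $X=\kappa r(\tau_t^+-\tau_t^-)$, and put $R_t^\pm=P_\pm(\mathbb I\mp S_t)P_\pm/2$.

For $H=\rho-\hat\rho+X$, we have $\|H\|_1\ge2\kappa r-r$ and $\operatorname{Tr}(S_tH)\le r+\operatorname{Tr}(S_tX)$. Lemma 11(b), whose proof needs no padding, gives
$$2\kappa r\big(\operatorname{Tr}(\tau_t^+R_t^+)+\operatorname{Tr}(\tau_t^-R_t^-)\big)=2\kappa r-\operatorname{Tr}(S_tX)\le2r+5r/\kappa^3\le4r.$$
So Lemma 10 applies, and $\bar R^\pm\preceq\theta P_\pm$. By (F2), $\|(W-\bar S)P_\pm\|\le2\sqrt\theta$, and hence $\|W-\bar S\|\le4\sqrt\theta$. Averaging the commutator bound of Lemma 11(b) proves (13).

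By the signed binary expansion of its eigenvalues, every Hermitian operator of norm at most $1$ can be written as $\sum_{i\ge1}2^{-i}W_i$ with Hermitian unitaries $W_i$. A constant number of terms approximates it to within $\sqrt\theta$ in operator norm. Truncate in this way the Hermitian real and imaginary parts of each $U\in\mathcal U$, and establish (13) for each of the $O(1)$ unitaries that occur. Then
$$\max_{U\in\mathcal U}\|[U,\Delta]\|_1\le44r/\kappa+20\sqrt\theta\,\|\Delta\|_1=44r/\kappa+\tfrac12c_*\|\Delta\|_1.$$
By Lemma 13, the new diameter is at most $88c_*^{-1}r^{3/4}\delta^{1/4}$. For large $C_0$, this is at most $r^{7/8}\delta^{1/8}$.

Start from $r=2$ and repeat until $r\le\varepsilon$. Each stage multiplies $\ln(r/\delta)$ by $7/8$, so there are $O(1+\ln(L/\Lambda))$ stages. A stage costs $O(1+N/\ln(r/\delta))$ rounds, and the terms $N/\ln(r/\delta)$ form a geometric series with sum $O(N/\Lambda)$. Any state in the final set $\mathcal K$ is within $\varepsilon$ of the target. ∎
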